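# Sample Counts and Noise Amplification in Blind Subset Sampling of Finite Time-Vertex Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset random sampling, proposed by Sheng, Shu, Feng and Hu, observes a finite time-vertex graph signal (FTVGS) at random entries of a random submatrix. We study how far its numbers of vertices, instants and samples can be reduced when reconstruction must tolerate worst-case noise. Our signals have at most $a$ active graph frequencies out of $N$, at unknown positions, each with a low-pass temporal bandwidth of at most $B$. Let $\ell=\log(N/a)$ and the permitted noise amplification $\kappa$ exceed suitable constants. On every graph, every sampling pattern needs $\Omega(a(1+\ell/\log\kappa))$ vertices and $\Omega(aB(1+\ell/\log^2\kappa))$ samples. If $B\ge\ell$ and the signal length is at least a large multiple of $B$, both bounds are attained together on weighted complete graphs with a random eigenbasis and, for fixed $a$, on rings of prime order. On these graphs, a large constant oversampling factor gives optimal amplification $\exp(\Theta(\sqrt\ell))$, whereas every fully observed submatrix of that size gives $\exp(\Omega(\ell))$. For $\kappa\le e^{\sqrt\ell}$, $\log B\le a\ell$ and sufficiently long signals, we also determine all three budgets of subset random sampling on these graphs, up to constant factors.

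## I. Introduction

A sensor network with $N$ vertices, recorded at $T$ instants, produces an $N\times T$ matrix called an FTVGS. Acquiring it has three separate costs: the sensors installed, the instants at which the network is active, and the readings taken. If the joint spectral support is known, all three can be minimized together [3], [4]. Often, however, the sampling pattern has to be chosen without that knowledge.

For this blind setting, Sheng, Shu, Feng and Hu [1] select random sets $\mathcal I$ of vertices and $\mathcal J$ of instants, and then draw samples $\mathcal S$ inside $\mathcal I\times\mathcal J$. They give sufficient sizes for these sets under low rank, incoherence and bounded differences.

Those assumptions alone cannot determine the entries outside the submatrix. For example, every matrix $\mathbf 1s^{\mathsf T}$ with $s\in\{\pm1\}^T$ has rank one, minimal coherence and differences bounded by four, yet the samples reveal nothing about $s$ outside $\mathcal J$. The reconstruction method of [1] also uses spectral sparsity. Its synthetic signals have a set of active graph frequencies, each with its own low-pass temporal bandwidth. We take this spectral model, with the active set unknown, and ask which budgets are possible.

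For a static $a$-sparse signal, amplification $\kappa$ requires order $a\log(N/a)/\log\kappa$ measurements. Two extensions to time-varying signals are plausible. The cost might be paid only once, because the support never changes, or it might be paid in every Nyquist interval. The optimal count lies between these: the cost is paid once in every $\log\kappa$ Nyquist intervals.

The contributions are as follows.

- For every graph with $N\ge2^{11}a$ and every sampling pattern, we prove that order $aB\log(N/a)/\log^2\kappa$ samples are necessary for $\kappa\ge2$ (Theorem 1). Random instants incur an additional cost (Theorem 2).
- Under a small-ball assumption on the graph, we prove sufficient conditions for subset random sampling (Theorem 3) and for designed patterns (Theorem 4).
- We give two graph families on which these bounds match, in the parameter ranges of Theorem 5. The hypercube shows that some assumption on the graph is needed (Proposition 2).

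Section II reviews related work, and Section III gives the model. Section IV states the necessary and sufficient conditions. Section V treats the examples, and Section VI concludes. Proofs are in the appendices.

Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $u\asymp v$ means $cv\le u\le Cv$. We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $u_+=\max\{u,0\}$.

## II. Related Works

### A. Deterministic Sampling of FTVGS

Separate sampling observes a whole submatrix chosen from the known support [2]. Critical sampling reduces the number of samples to the number of spectral coefficients [3], [4]. For unknown multiband supports, twice the Landau rate is enough for uniqueness [5], [6]. A uniqueness statement does not control how noise amplification grows with the number of candidate bands.

Static lower bounds involving an approximation factor follow from volume arguments, as in Do Ba, Indyk, Price and Woodruff [7]. Our Lemma 1 is a version of that argument. Logarithmic lower bounds are also known for restricted isometries of partial Hadamard matrices with unrestricted sparse supports; see [12].

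### B. Random Sampling of FTVGS

Our signals are block sparse. Dense Gaussian measurements, which mix different instants, recover them with bounded amplification from $O(aB+a\ell)$ measurements [8]. Theorem 1 shows that point samples cannot reach this count.

The closest upper bounds are restricted isometry theorems for block diagonal matrices [9], [10] and subsampled unitary matrices. For unitary matrices with entries of equal modulus, Burstein, Iosevich and Krause [11] obtain $O(k\log(2k)\log(2en/k))$ samples for sparsity $k$ in dimension $n$. Here $k\asymp aB$ and $n=NT$. These results concern bounded distortion. To our knowledge, neither the lower nor the upper bound with denominator $\log^2\kappa$ has appeared before.

Our proofs use the small-ball method [14], localization of bandlimited functions in the manner of Kovrijkine [15], and sample compression [16]. The role of gaps between random instants is classical [13].

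## III. Model

Let the columns of $\Psi\in\mathbb R^{N\times N}$ be Laplacian eigenvectors, scaled so that $\Psi^{\mathsf T}\Psi=N\mathbf I$. Write $\psi(i)^{\mathsf T}$ for row $i$, so that $\|\psi(i)\|_2^2=N$. Instant $j$ is identified with the angle $2\pi j/T$. Throughout, $a$ and $B$ are positive integers, and
$$T>2B,\qquad N\ge2^{11}a,\qquad \ell=\log(N/a).$$

**Assumption 1** (sparse, low-pass). The signal is
$$X(i,j)=\psi(i)^{\mathsf T}f(2\pi j/T),$$
where the coordinates of $f$ are real trigonometric polynomials of degree at most $B$, and at most $a$ of them are nonzero.

Denote this class by $\mathcal X_a$. Its members have rank at most $a$, and their differences form $\mathcal X_{2a}$. For a nonempty multiset $\mathcal S$ of entries, counted with multiplicity, put
$$\|X\|^2=\frac{\|X\|_F^2}{NT}=\frac1{2\pi}\int_0^{2\pi}\|f(t)\|_2^2\,dt,\qquad
\|X\|_{\mathcal S}^2=\frac1{|\mathcal S|}\sum_{(i,j)\in\mathcal S}X(i,j)^2.$$
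The *noise amplification* of $\mathcal S$ is
$$\kappa(\mathcal S)=\sup_{0\ne X\in\mathcal X_{2a}}\frac{\|X\|}{\|X\|_{\mathcal S}}.$$

If the noise has root mean square $\eta$, least squares over $\mathcal X_a$ has error at most $2\kappa(\mathcal S)\eta$. Conversely, no decoder can guarantee error $\kappa'\eta$ for all signals and all noise with $\kappa'<\kappa(\mathcal S)$: give it the average of the samples of two signals. Averaging over time-constant eigenvectors shows that $\kappa(\mathcal S)\ge1$.

Only the upper bounds need the following assumption. Fix a sufficiently large absolute integer $\lambda_0\ge40$.

**Assumption 2** (small ball). For given $\Lambda\ge\lambda\ge\lambda_0$, every nonzero $2a$-sparse vector $z$ satisfies
$$\#\{i:|\psi(i)^{\mathsf T}z|\le e^{-\Lambda}\|z\|_2\}\le e^{-\lambda}N.$$

Thus a graph signal with few frequencies can be very small on only a small fraction of the vertices.

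## IV. Subset Random Sampling

### A. Sampling Scheme

The scheme of [1] has three steps.

1. Choose $\mathcal I$ uniformly among vertex sets of a prescribed size.
2. Independently choose $\mathcal J$ uniformly among sets of instants of a prescribed size.
3. Draw $\mathcal S$ uniformly from $\mathcal I\times\mathcal J$, with replacement.

A *pattern* is any nonempty multiset $\mathcal S$ in any product $\mathcal I\times\mathcal J$. It may be designed with full knowledge of the graph.

### B. Necessary Conditions

The first lemma finds a sparse vector that one group of measurements almost misses, while keeping a second group bounded.

**Lemma 1.** Let $\Phi,\Phi'$ have $N$ columns and squared Frobenius norms at most $N$. Suppose $\operatorname{rank}\Phi\le n$, where $n>0$. Then some nonzero $2a$-sparse $z$ satisfies
$$\|\Phi z\|_2\le18e^{-a\ell/(4n)}\|z\|_2,\qquad \|\Phi'z\|_2\le6\|z\|_2.$$

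The second lemma supplies a pulse that suppresses the second group.

**Lemma 2.** For each integer $r\ge1$, there is a real trigonometric polynomial $g$ of degree at most $B$ and mean square one such that
$$\frac1{2\pi}\int_{e\pi r/B<|t|\le\pi}g(t)^2\,dt\le9e^{-2r}.$$

A wider pulse has a smaller tail but covers more samples. Balancing these effects gives the main lower bound.

**Theorem 1.** For every graph and every pattern, with $H=aB\ell/|\mathcal S|$,
$$\kappa(\mathcal S)\ge\frac1{18}\exp\Big(\frac{a\ell}{4|\mathcal I|}\Big),\qquad
\kappa(\mathcal S)\ge\frac1{200}\exp\Big(\frac{\sqrt H}{7}\Big).\tag{1}$$
Moreover, $\kappa(\mathcal S)<\infty$ requires $|\mathcal I|\ge2a$, $|\mathcal J|\ge2B+1$ and $|\mathcal S|\ge2a(2B+1)$.

The proofs are in Appendix A. A fully observed submatrix with finite amplification has $|\mathcal I|\le|\mathcal S|/(2B)$. Hence every fully observed submatrix obeys the stronger bound
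$$\kappa(\mathcal S)\ge e^{H/2}/18.\tag{2}$$

The two signals that witness the second bound in (1) have rank one and temporal coherence at most $2B+1$. If temporal coherence is restricted to at most $\mu\ge3$, as in [1], that bound holds with $B$ replaced by $\min\{B,\lfloor(\mu-1)/2\rfloor\}$. Elsewhere we impose no incoherence.

Random instants also leave gaps in which a pulse can hide.

**Theorem 2.** On every graph, subset random sampling with $|\mathcal J|\le T/2$ satisfies, with probability at least $1/2$,
$$\log\kappa(\mathcal S)\ge\frac{B\log B}{40\min\{|\mathcal J|,|\mathcal S|\}}-C.$$

The proof is in Appendix B.

### C. Sufficient Conditions

We need a small-ball estimate whose failure exponent grows with both the number of samples and $\lambda$.

**Lemma 3.** Let $V$ be a real normed space of dimension $d\le n/8$. Let $\varphi_1,\dots,\varphi_n$ be independent, finitely supported random linear functionals on $V$, and let $\tau>0$ and $0<p\le1$. Suppose that every $v$ with $\|v\|\ge1$ satisfies
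$$\mathbb P(|\varphi_s(v)|\le\tau)\le p$$
for all but at most $n/8$ indices $s$. Then, with probability at least $1-16^np^{n/4}$, every $v\in V$ satisfies $|\varphi_s(v)|\ge\tau\|v\|$ for at least $n/2$ indices.

We apply this to Taylor polynomials of the signal on short time windows.

**Theorem 3.** Suppose Assumption 2 holds with $\Lambda\le B$. Let $0<\delta<1$ and $\Delta=\log(2B/\delta)$. If
$$|\mathcal I|\ge C\Big(a\Lambda+\frac{a\ell+\Delta}{\lambda}\Big),\quad
|\mathcal J|\ge CB\Big(1+\frac\Delta\Lambda\Big),\quad
|\mathcal S|\ge CB\Big(a+\frac{a\ell}{\lambda\Lambda}+\frac\Delta\Lambda\Big),$$
then subset random sampling has $\kappa(\mathcal S)\le e^{C\Lambda}$ with probability at least $1-\delta$.

A designed pattern avoids the terms involving $\Delta$, as well as the term $a\Lambda$. It reads several groups of vertices in rotation.

**Theorem 4.** Suppose Assumption 2 holds, $B\ge\ell$ and $T\ge CB$. Then there is a pattern with $\kappa(\mathcal S)\le e^{C\Lambda}$ and
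$$|\mathcal I|\le Ca\Big(1+\frac\ell\lambda\Big),\qquad |\mathcal J|\le CB,\qquad
|\mathcal S|\le CaB\Big(1+\frac{\ell}{\lambda\Lambda}\Big).$$

The proofs are in Appendices C–E.

## V. Examples

### A. Graphs That Attain the Bounds

Let the first column of $\Psi$ be $\mathbf 1$. Let the other columns $\Psi_2,\dots,\Psi_N$ be $\sqrt N$ times a Haar-distributed orthonormal basis of $\mathbf 1^\perp$. Choose distinct numbers $\mu_\alpha\in(N-\frac12,N+\frac12)$ and set
$$L=\frac1N\sum_{\alpha\ge2}\mu_\alpha\Psi_\alpha\Psi_\alpha^{\mathsf T}.$$
This matrix annihilates $\mathbf 1$ and differs from the complete-graph Laplacian by less than $1/2$ in operator norm. It is therefore the Laplacian of a complete graph with weights in $(\frac12,\frac32)$ and simple spectrum. We call this the *Haar graph*.

**Proposition 1.**

(i) With probability at least $1-e^{-a\ell}$, the Haar graph satisfies Assumption 2 with $\Lambda=2\lambda$ for all integers $\lambda\in[\lambda_0,\ell/2]$.

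(ii) The ring of prime order $N$, with its sine and cosine basis, satisfies Assumption 2 with $\Lambda=8a\lambda$ whenever $\lambda_0\le\lambda\le(\log N)/(20a^2)$.

**Theorem 5.** Consider a Haar graph with the property in Proposition 1(i). Suppose $B\ge\ell\ge C$, $T\ge CB$ and $\kappa\ge C$.

(i) The smallest budgets for a pattern with $\kappa(\mathcal S)\le\kappa$ are
$$|\mathcal I|\asymp a\Big(1+\frac{\ell}{\log\kappa}\Big),\qquad |\mathcal J|\asymp B,\qquad
|\mathcal S|\asymp aB\Big(1+\frac{\ell}{\log^2\kappa}\Big).$$

(ii) Suppose also that $\kappa\le e^{\sqrt\ell}$, $\log B\le a\ell$ and $T\ge CB\log B$. The smallest budgets for which subset random sampling with $|\mathcal J|\le T/2$ achieves $\kappa(\mathcal S)\le\kappa$ with probability at least $3/4$ are
$$|\mathcal I|\asymp\frac{a\ell}{\log\kappa},\qquad
|\mathcal J|\asymp B+\frac{B\log B}{\log\kappa},\qquad
|\mathcal S|\asymp\frac{aB\ell}{\log^2\kappa}+\frac{B\log B}{\log\kappa}.$$

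In both parts, each budget is necessary regardless of the other two, and the three are sufficient together. Both parts also hold on prime rings, with all constants depending on $a$.

### B. A Graph That Does Not

**Proposition 2.** On the hypercube with the Walsh basis, every pattern satisfies $\kappa(\mathcal S)\ge e^{H/66}/40$.

The Walsh basis has entries of equal magnitude, so incoherence of the basis cannot replace Assumption 2. The results of this section are proved in Appendix F.

### C. Discussion

Table I compares the sample counts for large $\kappa$.

**Table I. Samples needed for amplification at most $\kappa$.**

| Pattern | Graph | Samples |
|---|---|---|
| Any | Any | $\Omega(aB\ell/\log^2\kappa)$ |
| Fully observed submatrix | Any | $\Omega(aB\ell/\log\kappa)$ |
| Any | Hypercube | $\Omega(aB\ell/\log\kappa)$ |
| Best possible | As in Theorem 5(i) | $\Theta(aB+aB\ell/\log^2\kappa)$ |
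| Subset random | As in Theorem 5(ii) | $\Theta(aB\ell/\log^2\kappa+B\log B/\log\kappa)$ |

First, an unknown support costs a factor of order $\ell$ at bounded amplification. On the Haar graph, a known support needs only $O(aB)$ samples, as noted in Appendix E. The factor persists as $B\to\infty$, although the support takes only $O(a\ell)$ bits to describe.

Second, subsampling inside the submatrix is useful. In the setting of Theorem 5(i), a budget of $CaB$ samples gives optimal amplification $\exp(\Theta(\sqrt\ell))$. By (2), a fully observed submatrix with that budget has amplification $\exp(\Omega(\ell))$. For $\kappa\le e^{\sqrt\ell}$, the optimal budgets correspond to a sampling ratio of order $1/\log\kappa$ inside the submatrix.

Third, in the setting of Theorem 5(ii), no design improves the order of the vertex count of the scheme in [1]. If $\log B\le a\ell/\log\kappa$, no design improves the order of its sample count either.

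## VI. Conclusion

For sparse, low-pass FTVGS with unknown graph support, we proved a lower bound relating sample count to worst-case noise amplification on every graph. It is sharp up to constants on the graphs and in the ranges of Theorem 5, where we also determined the budgets of subset random sampling.

Two questions remain open. The least squares decoder searches over $\binom Na$ supports, and we do not give a polynomial-time decoder for growing $a$. Also, our upper bounds charge the largest bandwidth $B$ to every active frequency, so they do not determine the trade-off in terms of total bandwidth when the individual bandwidths differ widely.

## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** Take $a$ disjoint blocks of $\nu=\lfloor N/a\rfloor$ coordinates. Form a random vector $x$ by placing a random sign at one uniform position in each block, with all choices independent. Then $\mathbb E\|\Phi x\|_2^2\le N/\nu\le2a$, and likewise for $\Phi'$. With probability at least $1/2$, both images have norm at most $\sqrt{8a}$. Call such vectors admissible.

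Put $\varepsilon=3e^{-a\ell/(4n)}$. The ball of radius $\sqrt{8a}$ in the range of $\Phi$ is covered by at most $(3/\varepsilon)^n=e^{a\ell/4}$ balls of radius $\varepsilon\sqrt{8a}$. Hence a set $G$ of admissible vectors, of probability at least $\frac12e^{-a\ell/4}$, maps into one ball.

Fix $x\in G$. A random vector uses the same position as $x$ in at least $a/2$ blocks with probability at most
$$2^a\nu^{-a/2}\le(8e^{-\ell})^{a/2}<\tfrac12e^{-a\ell/4},$$
because $e^\ell\ge2^{11}$. So some $x'\in G$ uses a different position in more than $a/2$ blocks. The vector $z=x-x'$ satisfies
$$\|z\|_2^2>a,\qquad \|\Phi z\|_2\le2\varepsilon\sqrt{8a},\qquad \|\Phi'z\|_2\le2\sqrt{8a}.\qquad\blacksquare$$

**Proof of Lemma 2.** Let $m=\lfloor B/r\rfloor$ and
$$g_0(t)=\left(\frac{\sin((2m+1)t/2)}{(2m+1)\sin(t/2)}\right)^r.$$
This polynomial has degree at most $B$, and $g_0(0)=1$. Cauchy–Schwarz on its coefficients gives $\int_{-\pi}^{\pi}g_0^2\ge2\pi/(3B)$.

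For $|t|\le\pi$ we have $|g_0(t)|\le(\pi r/(B|t|))^r$. With $t_0=e\pi r/B$, it follows that
$$\int_{t_0<|t|\le\pi}g_0^2\le\frac{2t_0e^{-2r}}{2r-1}\le\frac{2e\pi}{B}e^{-2r}.$$
The ratio of the two integrals is at most $3e\cdot e^{-2r}\le9e^{-2r}$. Normalize $g_0$. ∎

**Proof of Theorem 1.** The last assertion follows by counting dimensions in three subspaces of $\mathcal X_{2a}$: time-constant signals on $2a$ fixed frequencies, all signals on one frequency, and all signals on $2a$ fixed frequencies.

Let sample $s$ have vertex $i_s$ and angle $t_s$. The matrix with rows $\psi(i_s)^{\mathsf T}/\sqrt{|\mathcal S|}$ has rank at most $|\mathcal I|$. Lemma 1, applied to time-constant signals, gives the first bound in (1).

For the second, put $r=\lfloor\sqrt H/7\rfloor$. If $r=0$, the bound follows from $\kappa(\mathcal S)\ge1$. Otherwise take $g$ from Lemma 2 and a uniform angle $\theta$. Give sample $s$ the weight $w_s=g(t_s-\theta)^2/|\mathcal S|$. Call it inner if its circular distance from $\theta$ is at most $e\pi r/B$, and outer otherwise. Three applications of Markov's inequality, each with factor four, give a $\theta$ for which
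$$\#\{\text{inner samples}\}\le n:=\frac{11r|\mathcal S|}{B},\qquad
\sum_sw_s\le4,\qquad \sum_{s\text{ outer}}w_s\le36e^{-2r}.\tag{3}$$

Let $\Phi$ have rows $\sqrt{w_s}\,\psi(i_s)^{\mathsf T}/2$ for inner samples. Let $\Phi'$ have rows $e^r\sqrt{w_s}\,\psi(i_s)^{\mathsf T}/6$ for outer samples. Take $z$ from Lemma 1 and set $f(t)=g(t-\theta)z$. The resulting signal has $\|X\|=\|z\|_2$ and
$$\|X\|_{\mathcal S}\le2\|\Phi z\|_2+6e^{-r}\|\Phi'z\|_2
\le36\big(e^{-H/(44r)}+e^{-r}\big)\|X\|\le72e^{-r}\|X\|.$$
Since $72e<200$, the bound follows. ∎

## Appendix B: Proof of Theorem 2

Put $m=\min\{|\mathcal J|,|\mathcal S|\}$. If $m\le2B$, then $\kappa(\mathcal S)=\infty$. Otherwise let $r=\lfloor B\log B/(40m)\rfloor\le\log B$. By increasing $C$, we may assume that $r\ge1$ and that $B$ is large.

Condition on which draws share an instant. The distinct instants, at most $m$ in number, are then uniform without replacement. Take $\lfloor T/w\rfloor$ disjoint blocks of $w=\lceil4rT/B\rceil$ consecutive instants. Here $w\le5rT/B\le T/4$. Each block is empty with probability at least
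$$(1-2w/T)^m\ge e^{-20rm/B}\ge B^{-1/2}.$$
The number $Z$ of empty blocks therefore has mean at least $\sqrt B/(10r)\ge16$. The emptiness events are pairwise negatively correlated, so $\operatorname{Var}Z\le\mathbb EZ$. Thus $Z\ge\mathbb EZ/2$ with probability at least $3/4$.

In each block, center the pulse of Lemma 2 at a uniform point $\theta$ within half a time step of the midpoint. Given that this block is empty, each $t_s-\theta$ lies outside the pulse's central arc and has density at most twice the uniform density. The conditional mean of the energy $|\mathcal S|^{-1}\sum_sg(t_s-\theta)^2$ is therefore at most $18e^{-2r}$.

By Markov's inequality, the sum of these energies over empty blocks is at most $72e^{-2r}\mathbb EZ$ with probability at least $3/4$. Hence, with probability at least $1/2$, some pulse has energy at most $144e^{-2r}$. Placing it on one graph frequency and averaging over that frequency gives $\kappa(\mathcal S)\ge e^r/12$. ∎

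## Appendix C: Proof of Lemma 3 and a Localization Lemma

**Proof of Lemma 3.** Fix coordinates on $V$ and a cube containing its unit ball. Suppose a unit vector satisfies $|\varphi_s(v)|<\tau$ on a set $G$ of more than $n/2$ indices. Intersect the cube with the slabs $|\varphi_s|\le\tau$, $s\in G$. This polytope contains $v$, so by convexity it has a vertex $v^*$ with $\|v^*\|\ge1$. That vertex is the unique solution of $d$ boundary equations.

There are at most $2^n$ choices of $G$ and at most $2^{2n+2d}\le8^n$ choices of equations. Fix both, and condition on the at most $d$ random functionals in those equations. This determines $v^*$. At least $n/2-d-n/8\ge n/4$ other indices in $G$ satisfy $|\varphi_s(v^*)|\le\tau$ independently, each with probability at most $p$. A union bound completes the proof. ∎

We next define the windows. Fix an integer $1\le D\le B$, put $c_1=e^{-21}$, and suppose $T\ge B/c_1$. A *cell* consists of $v=\lfloor c_1T/B\rfloor$ consecutive time steps. A *window* consists of $64D$ consecutive cells and has angular length $\omega=128\pi Dv/T$.

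Lay $U=\lceil2\pi/\omega\rceil$ windows $[\theta_u,\theta_u+\omega)$ end to end around the circle. They cover every point once or twice, and $B/D\le U\le CB/D$. For $0\le y\le1$, expand
$$f(\theta_u+\omega y)=\sum_{k\ge0}z_{u,k}y^k,$$
and define
$$P_u(y)=\sum_{k<D}z_{u,k}y^k,\qquad M_u=\max_{[0,1]}\|P_u\|_2,\qquad
E_u=\sum_{k\ge D}2^{k+1}\|z_{u,k}\|_2.$$
The remainder after $P_u$ has norm at most $E_u$ throughout the window. Write $\operatorname{rms}$ for the root mean square over $u$.

**Lemma 4.**

(i) If $P$ is a vector polynomial of degree less than $D$, and $y_1,\dots,y_D$ lie in distinct odd-numbered cells, then
$$\max_{[0,1]}\|P\|_2\le e^{6D}\max_k\|P(y_k)\|_2.$$

(ii) If $\tau\ge e^{-7D}$, then $\operatorname{rms}\,(\tau M_u-e^DE_u)_+\ge\tau\|X\|/2$.

*Proof.* (i) In increasing order, the points satisfy $|y_k-y_l|\ge|k-l|/(64D)$. The absolute values of their Lagrange polynomials therefore sum to at most
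$$\frac{(128D)^{D-1}}{(D-1)!}\le(128e)^D\le e^{6D}.$$

(ii) For any smooth vector function $h$,
$$\|h(\theta_u)\|_2^2\le\int_{\theta_u}^{\theta_u+\omega}\big(\omega^{-1}\|h\|_2^2+2\|h\|_2\|h'\|_2\big).$$
Apply this to $h=f^{(k)}$, average over $u$, and use Parseval's identity. With $\beta=\omega B\le128\pi c_1D\le D/4$, we obtain
$$\operatorname{rms}\|z_{u,k}\|_2\le\sqrt{2+4\beta}\,\frac{\beta^k}{k!}\|X\|.$$
Minkowski's inequality then gives
$$\operatorname{rms}E_u\le4\sqrt{2+D}\Big(\frac{2e\beta}{D}\Big)^D\|X\|
\le\Big(\frac{16e\beta}{D}\Big)^D\|X\|\le e^{-11D}\|X\|.$$
The windows cover the circle and $U\omega\le4\pi$, so $\|X\|\le\sqrt2\operatorname{rms}(M_u+E_u)$. Hence $\operatorname{rms}M_u\ge0.7\|X\|$. The quantity in (ii) is at least $(0.7\tau-e^{-10D})\|X\|\ge\tau\|X\|/2$. ∎

## Appendix D: Proof of Theorem 3

Use the windows above with $D=\lceil\Lambda\rceil$. The condition on $|\mathcal J|$ ensures $T\ge B/c_1$. Choose large constants $C_1$ and then $C_2$, and put
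$$q=\Big\lceil2a+\frac{C_1(a\ell+\Delta)}{\lambda D}\Big\rceil,\qquad n=8Dq,\qquad
m_0=\Big\lceil C_2B\Big(a+\frac{a\ell}{\lambda\Lambda}+\frac\Delta\Lambda\Big)\Big\rceil.$$
The hypotheses give $|\mathcal I|\ge200n$ and $|\mathcal S|\ge m_0$. Assume first that $|\mathcal S|<2m_0$.

Generate each sample as a label in $\{1,\dots,|\mathcal I|\}$ and an instant. Afterwards, map the labels to vertices by a uniform random injection.

**Step 1: Selecting samples.** In each window we select $8D$ odd cells and $q$ samples in each, with all $n$ labels distinct.

A cell contains on average $\mu_1=|\mathcal J|v/T$ instants of $\mathcal J$. Apply the hypergeometric Chernoff bound to each union of $8D$ odd cells. Except with probability $2^{32D}e^{-D\mu_1}$, at least $24D$ of the $32D$ odd cells contain at least $\mu_1/2$ instants.

Given $\mathcal J$, each of these cells receives on average at least $\mu_2=|\mathcal S|v/(2T)$ samples. By the same argument, except with probability $2^{32D}e^{-D\mu_2}$, at least $16D$ of them receive at least $q'=\lfloor\mu_2/2\rfloor$ samples. Our choice of $C_2$ gives $q'\ge2q$.

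Scan $16D$ such cells in order. Accept a sample if its label has not yet been accepted in this window, and leave a cell after $q$ acceptances. At most $2n$ labels are accepted, so each rejection has conditional probability at most $1/100$. A cell therefore fails to supply $q$ samples with conditional probability at most $2^{q'}100^{-q'/2}=5^{-q'}$. The probability that $8D$ cells fail is at most $2^{16D}5^{-8Dq'}$.

Both $D\mu_1$ and $D\mu_2$ exceed a large multiple of $D+\Delta$, and $U\le CB$. Selection thus succeeds in all windows with probability at least $1-\delta/4$.

Condition on the labels and instants. In each window, the selected vertices $i_1,\dots,i_n$ are uniform without replacement. Since $n\le N/2$, their law is at most $2^n$ times the law of independent uniform vertices. In Steps 2 and 3 we use the independent law. Fix a window and a set $A$ of $2a$ frequencies. Let $y_s$ be the local times of the selected samples, and let $\psi_A$ be the restriction of $\psi$ to $A$.

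**Step 2: The polynomial part.** Let $V$ consist of the $\mathbb R^A$-valued polynomials of degree less than $D$, with the maximum norm on $[0,1]$. Its dimension is $2aD\le n/8$. Put
$$\varphi_s(P)=\psi_A(i_s)^{\mathsf T}P(y_s),\qquad \tau=e^{-6D-\Lambda}.$$
If $P$ has norm at least one, Lemma 4(i) gives $\|P(y_s)\|_2\ge e^{-6D}$ outside at most $D-1$ selected cells. Those cells contain fewer than $n/8$ selected samples. For the other samples, Assumption 2 gives $\mathbb P(|\varphi_s(P)|\le\tau)\le e^{-\lambda}$.

By Lemma 3, except with probability $16^ne^{-\lambda n/4}$, every signal with graph support in $A$ has $|\varphi_s(P_u)|\ge\tau M_u$ at $n/2$ or more selected samples.

**Step 3: The remainder.** Let $\mathcal R$ consist of the series $R(y)=\sum_{k\ge0}z_ky^k$ with $z_k\in\mathbb R^A$ and $\|z_k\|_2\le2^{-k-1}$. The Taylor remainder belongs to $E_u\mathcal R$. Orthogonality gives $\mathbb E|\varphi_s(R)|\le1$ and $\mathbb E\|\psi_A(i_s)\|_2^2=2a$. With independent signs $\sigma_s$, symmetrization and contraction give
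$$\mathbb E\sup_{R\in\mathcal R}\sum_s|\varphi_s(R)|
\le n+2\sum_{k\ge0}2^{-k-1}\,\mathbb E\Big\|\sum_s\sigma_sy_s^k\psi_A(i_s)\Big\|_2
\le n+2\sqrt{2an}\le3n.$$
Hence $Z=\max_{R\in\mathcal R}\#\{s:|\varphi_s(R)|>e^\lambda\}$ has mean at most $3ne^{-\lambda}$.

We use the self-bounding inequality [17, Theorem 6.12]. If $Z$ is the maximum of a family of sums $\sum_sh_s(i_s)$, where the $i_s$ are independent and $0\le h_s\le1$, then
$$\mathbb Ee^{tZ}\le\exp\big((e^t-1)\mathbb EZ\big)\qquad(t\ge0).$$
Taking $t=\lambda$ gives $\mathbb P(Z\ge n/4)\le e^{3n-\lambda n/4}$.

**Step 4: All windows and supports.** There are $\binom N{2a}\le e^{3a\ell}$ supports. Restoring the factor $2^n$, the total failure probability in Steps 2 and 3 is at most
$$Ue^{3a\ell}\,2^n(16^n+e^{3n})e^{-\lambda n/4}\le Ue^{3a\ell-\lambda n/8}\le\delta/4.$$
Outside this event, for every $X\in\mathcal X_{2a}$ and every window $u$, at least $n/4$ selected samples have magnitude at least $(\tau M_u-e^DE_u)_+$. Each sample is selected at most twice, and $Un\ge8Bq\ge c|\mathcal S|/\lambda$. Lemma 4(ii) gives
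$$\|X\|_{\mathcal S}^2\ge\frac{Un}{8|\mathcal S|}\cdot\frac{\tau^2}{4}\|X\|^2\ge e^{-C\Lambda}\|X\|^2.$$
This holds with probability at least $1-\delta/2$.

For larger $|\mathcal S|$, split the draws into batches with sizes in $[m_0,2m_0)$. Each batch has the law just analyzed. By Markov's inequality, with probability at least $1-\delta$, at least half of the batches succeed. They contain at least a quarter of the samples, so the same bound holds with a larger $C$. ∎

## Appendix E: Proof of Theorem 4

Put
$$D=\lceil\min\{\Lambda,\ell/\lambda\}\rceil\le B,\qquad q=\Big\lceil16a+\frac{32a\ell}{\lambda D}\Big\rceil.$$
Draw $2D$ groups of $q$ vertices, with all draws independent and uniform. Call a group *good* for a set $A$ of $2a$ frequencies if
$$\frac1q\sum_{i\text{ in the group}}(\psi_A(i)^{\mathsf T}z)^2\ge\tfrac12e^{-2\Lambda}\|z\|_2^2
\qquad\text{for all }z\in\mathbb R^A.$$
By Lemma 3, a group fails to be good with probability at most $16^qe^{-\lambda q/4}\le e^{-\lambda q/8}$. The probability that $D$ groups fail for some $A$ is at most
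$$e^{3a\ell}4^De^{-\lambda qD/8}<1.$$
Fix groups such that every $A$ has at least $D$ good groups.

In every window, read the $k$th group at the first instant of the $k$th odd cell, for $k=1,\dots,2D$. Then $|\mathcal I|\le2Dq$, $|\mathcal J|\le2DU$ and $|\mathcal S|=2DqU$. These are the stated budgets.

Let $X\in\mathcal X_{2a}$. By Lemma 4(i), each window has an instant read by a good group at which $\|f\|_2\ge e^{-6D}M_u-E_u$. The mean square of that window's samples is therefore at least
$$\frac{e^{-2\Lambda}}{4D}\big(e^{-6D}M_u-E_u\big)_+^2.$$
Lemma 4(ii) gives $\kappa(\mathcal S)\le4\sqrt D\,e^{\Lambda+6D}\le e^{C\Lambda}$. ∎

If the support is known, no union bound is needed. Taking $D=1$ and repeating one good group of $16a$ vertices then uses only $O(aB)$ samples.

## Appendix F: Proofs for Section V

**Proof of Proposition 1(i).** Fix $\lambda$, and put $\varepsilon=e^{-2\lambda}$ and $m=\lceil e^{-\lambda}N\rceil$. The $2a$-sparse unit vectors have a net of mesh $\varepsilon e^{-\lambda/2}$ and size at most $e^{6a\ell}$. If Assumption 2 fails, some net point $z$ and some set $E$ of $m$ vertices satisfy
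$$\|(\Psi z)_E\|_2\le2\varepsilon\sqrt m.\tag{4}$$

For fixed $z$, the vector $\Psi z$ has the law of $z_1\mathbf 1+\rho\sqrt N\,\gamma/\|\gamma\|_2$, where $\rho^2=1-z_1^2$ and $\gamma$ is standard Gaussian on $\mathbf 1^\perp$. If $\rho\le e^{-\lambda/2}/4$, the left side of (4) is at least $(|z_1|-1/4)\sqrt m$, so (4) is impossible.

Otherwise, let $\Pi$ project onto the vectors supported on $E$ with zero sum. The event $\|\gamma\|_2\le2\sqrt N$ has probability at least $1/2$ and is independent of the direction of $\gamma$. Together with (4), it implies $\|\Pi\gamma\|_2\le16e^{-3\lambda/2}\sqrt m$. Since $\Pi\gamma$ is standard Gaussian in dimension $m-1$, the probability of (4) is at most $2(Ce^{-3\lambda/2})^{m-1}$.

There are at most $e^{(\lambda+1)m}$ sets $E$, and $m\ge ae^{\ell/2}\ge8a\ell$. For large $\lambda_0$, the total failure probability is at most $e^{6a\ell-m}\le e^{-2a\ell}$. Sum over the integers $\lambda\le\ell/2$. ∎

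**Proof of Proposition 1(ii).** Nazarov's inequality [18] states that if $p(y)=\sum_{l=1}^kb_le^{2\pi\mathrm i m_ly}$ has distinct integer frequencies and $E\subset[0,1]$ has measure $|E|>0$, then
$$\sum_l|b_l|\le(14/|E|)^{k-1}\sup_E|p|.$$

A $2a$-sparse graph signal $\Psi z$ has at most $4a$ complex frequencies, and at most $2a$ up to sign. Put $Q=\lfloor(N-1)^{1/(2a)}\rfloor$. By Dirichlet's pigeonhole argument, multiplication by some nonzero residue modulo $N$ moves all these frequencies into $[-N/Q,N/Q]$. Since $N$ is prime, this only permutes the vertices. We may therefore write the signal as $p(i/N)$ with $|m_l|\le N/Q$.

Let $b=\sum_l|b_l|\ge\|z\|_2$. On each interval $[i/N,(i+1)/N]$, the function $p$ varies by at most $2\pi b/Q$. If Assumption 2 failed, Nazarov's inequality would give
$$1\le(14e^\lambda)^{4a}\big(e^{-8a\lambda}+2\pi/Q\big)\le e^{-a\lambda}+2\pi e^{7a\lambda}/Q.$$
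But $N\ge e^{20a^2\lambda}$ implies $Q\ge e^{10a\lambda}/4$, so the right side is less than one. ∎

**Proof of Theorem 5.** Necessity follows from Theorems 1 and 2.

For sufficiency on the Haar graph, take $\lambda=\lfloor\min\{c\log\kappa,\ell/2\}\rfloor$ and $\Lambda=2\lambda$, with $c$ small. Theorem 4 gives (i). In (ii), we have $\lambda\asymp\log\kappa$, $\Lambda\le B$ and $a\Lambda\le Ca\ell/\lambda$. With $\delta=1/4$, we also have $\Delta\le Ca\ell$. Theorem 3 then gives the stated budgets.

On the ring, take $\lambda=\lfloor\min\{ca^{-1}\log\kappa,\ell/(20a^2)\}\rfloor$ and $\Lambda=8a\lambda$ instead. ∎

**Proof of Proposition 2.** Put $r=\lfloor H/66\rfloor$. We may assume $r\ge1$, and we choose a pulse satisfying (3). Let $a'$ be the largest power of two not exceeding $a$. Partition the hypercube into $a'$ parallel subcubes of dimension $d=\log_2(N/a')\ge\ell$.

By Markov's inequality, some subcube contains at most $3n/a'\le66r\ell/H\le d$ inner samples and has outer weight at most $108e^{-2r}/a'$. The vertices of its inner samples lie in an affine hyperplane of that subcube, over $\mathbb F_2$. The indicator of the complementary hyperplane has $2a'$ Walsh coefficients and mean square $1/(2a')$.

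Multiply this indicator by the pulse. The resulting $X\in\mathcal X_{2a}$ vanishes on all inner samples and satisfies $\|X\|_{\mathcal S}^2\le216e^{-2r}\|X\|^2$. Since $e\sqrt{216}<40$, the claim follows. ∎
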